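# ON INNER-PRODUCT KERNELS OF MIXTURE DATA AT EVERY POLYNOMIAL SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the means and covariances of mixture data $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ enter the kernel matrix $\{f(\mathbf x_i^\mathsf T\mathbf x_j/\sqrt p)\}$. For $n\asymp p$, Liao and Couillet proposed an operator norm approximation by a noise matrix plus a low-rank term governed by two Hermite coefficients of $f$. We treat every polynomial relation between $n$ and $p$, any number of classes, non-Gaussian data and discontinuous kernels. At the critical signal strength and for each $k\ge2$, the informative part is determined by $k$ parameters of $f$ when $n=o(p^{k+1})$, and all $k$ are needed once $n\ge p^k$. The exact range of the low-rank formula is $n=o(p^2)$. For kernels of bounded variation and data satisfying Cramér's condition, the error of the $k$-parameter approximation is at most $n^{-1/8+o(1)}+C(n/p^{k+1})^{1/4}$. Both terms are attained.

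***Index Terms*—** Kernel methods, mixture models, polynomial scaling, random matrix theory.

## 1. INTRODUCTION

Spectral clustering looks for class structure in the eigenvectors of a kernel matrix. To choose the kernel function, one needs to know which of its features transmit this structure when the sample size $n$ and the dimension $p$ are both large. We show that the answer changes at integer powers of $p$.

For kernels $f(\mathbf x_i^\mathsf T\mathbf x_j/p)$ and their radial analogues, a Taylor expansion describes the regime $n\asymp p$ [1, 2]. Kernels $f(\mathbf x_i^\mathsf T\mathbf x_j/\sqrt p)$ involve the whole function $f$. For data without class structure, their limiting spectrum and norm were obtained in [3, 4, 5] when $n\asymp p$, and in [6, 7, 8] under polynomial scaling.

The closest work to ours is that of Liao and Couillet [9, 10]. For two classes and $n\asymp p$, Theorem 2 of [9] states, without a rate, that the kernel matrix is close in operator norm to its null counterpart plus a low-rank matrix. The argument expands smooth kernels and then passes to square-integrable ones, a step that needs further hypotheses (Remark 1). In the same regime, the resolvent for classes with means $\pm\boldsymbol\mu$ is studied in [11]. Quadratic equivalents for the related conjugate kernels appear in [12].

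In this article we show that, at every polynomial scaling, the difference between the kernel matrix and its null counterpart is asymptotically that of an explicit polynomial kernel. We determine the degree required and the optimal error, which we have not found in the literature even for $n\asymp p$.

We bound norms by decoupling and a conditional correlation matrix. This method is due to Kaushik, Romberg and Muthukumar [13], and is used for geometric graphs in [14, 15]. Our Edgeworth expansion follows the classical Fourier argument [16]. The new step is a joint cumulant estimate that retains the cancellation between the mixture and the null model in every sample at once.

*Notations*: We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_4$ for the $\ell^4$ norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $C,c>0$ do not depend on $n$. Estimates hold for large $n$, uniformly in the sample indices. We write $U=O_*(a)$ if $(\mathbb E|U|^q)^{1/q}\le C_qa$ for every $q\ge1$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$; it then holds almost surely for all large $n$. If $U=O_*(a)$, then $|U|\le n^\eta a$ w.o.p. for every $\eta>0$.

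## 2. SYSTEM MODEL AND PRELIMINARIES

### 2.1. Basic settings

Let
$$\mathbf x_i=\boldsymbol\mu_i+\mathbf C_i^{1/2}\mathbf z_i,\qquad \mathbf C_i=\mathbf I_p+\mathbf E_i,\qquad 1\le i\le n,$$
with $\boldsymbol\mu_i$ and symmetric $\mathbf E_i$ deterministic. A class is a set of samples sharing $(\boldsymbol\mu_i,\mathbf E_i)$. The number and sizes of the classes are unrestricted.

The entries of $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_n]$ are independent copies of a fixed variable $z$ with mean zero, variance one and all moments finite. Its cumulants are $\kappa_r$ and its characteristic function is $\varphi$. *Cramér's condition*, imposed only where stated, is $\limsup_{|t|\to\infty}|\varphi(t)|<1$. It holds if the law of $z$ has a nonzero absolutely continuous component.

**Assumption 1** (Growth rates). *For some $\gamma>0$ and some $\delta=\delta_n$,*

1. *$n^\gamma\le p\le n^{1/\gamma}$ and $n^{-1/2}\le\delta\le n^{-\gamma}$;*
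2. *$\|\boldsymbol\mu_i\|^2\le C\delta^2\sqrt p$, $\|\mathbf E_i\|\le C\delta$ and $|\operatorname{tr}\mathbf E_i|\le C\delta^2p$ for all $i$.*

We call $\delta=n^{-1/4}$ the *critical* strength: the deterministic part of the low-rank matrix (6) below, of norm $O(\sqrt n\delta^2)$, is then comparable to the noise bulk. For $n\asymp p$, this choice gives exactly the growth rates of [9].

Define the kernel, null and information matrices
$$\mathbf K[f]=\Big\{\frac{1_{i\ne j}}{\sqrt n}f\Big(\frac{\mathbf x_i^\mathsf T\mathbf x_j}{\sqrt p}\Big)\Big\},\quad \mathbf K_N[f]=\Big\{\frac{1_{i\ne j}}{\sqrt n}f\Big(\frac{\mathbf z_i^\mathsf T\mathbf z_j}{\sqrt p}\Big)\Big\},\quad \mathbf K_I[f]=\mathbf K[f]-\mathbf K_N[f].$$
As in [6], we divide by $\sqrt n$ to keep the bulk of order one. The matrices of [9] are ours multiplied by $\sqrt{n/p}$.

### 2.2. Kernel functions and their coefficients

**Assumption 2.** *The function $f$ is Borel and $|f(x)|\le C(1+|x|)^m$ for some $m$.*

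Rates require some regularity. For an integer $s\ge0$, write $f\in\mathcal V_s$ if $f$ is an $s$-fold primitive of a function $f^{(s)}$ (with $f^{(0)}=f$) such that, for some measure $\lambda$,
$$|f^{(s)}(y)-f^{(s)}(x)|\le\lambda([x,y])\quad(x<y),\qquad \lambda([-R,R])\le C(1+R)^m.$$
The sign function, hard thresholding and finite quantizers belong to $\mathcal V_0$. The function $\max(x,0)$ belongs to $\mathcal V_1$.

Let $a_l=a_l(f)$ be the coefficients of $f$ in the orthonormal Hermite basis. Skewed data require a small correction to them. Define a real Schwartz function $\rho_p$ and coefficients $\Lambda_l$ by
$$\hat\rho_p(t)=\int e^{\mathrm itx}\rho_p(x)\,dx=\exp\Big(-\frac{t^2}2+\frac{\kappa_3^2(\mathrm it)^3}{6\sqrt p}\Big),\qquad \Lambda_l(f)=(-1)^l\int f\rho_p^{(l)}.$$
Similar averaged derivatives govern transformed spiked matrices with independent entries [17]. In each Schwartz seminorm, $\rho_p$ is within $O(p^{-1/2})$ of the standard Gaussian density. Hence
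$$\Lambda_l(f)=\sqrt{l!}\,a_l+O(p^{-1/2}).\tag{1}$$

Since $\Lambda_l(x^j)=0$ for $j<l$ and $\Lambda_l(x^l)=l!$, there is a unique polynomial $Q_kf$ of degree at most $k$ with
$$\Lambda_l(Q_kf)=\Lambda_l(f),\qquad 0\le l\le k.$$
Its coefficients are bounded in $p$. If $\kappa_3=0$, it is the Hermite truncation of $f$.

### 2.3. Concentration tools

For i.i.d. centered pairs $(\zeta_l,\zeta_l')$ with all moments, Burkholder's inequality, applied once and twice respectively, gives
$$\sum_lb_l\zeta_l=O_*(\|\mathbf b\|),\qquad \sum_{l\ne l'}A_{ll'}\zeta_l\zeta'_{l'}=O_*(\|\mathbf A\|_F).\tag{2}$$
In particular, $\mathbf z_i^\mathsf T\mathbf A\mathbf z_i-\operatorname{tr}\mathbf A=O_*(\|\mathbf A\|_F)$. We also need the following known results.

**Theorem 1** (from [18, 19, 20]). *There is an absolute constant $C$ with the following properties.*

1. *If $(\mathbf z_j')$ is an independent copy of $(\mathbf z_j)$ and the $F_{ij}$ are measurable and matrix-valued, then*
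$$\mathbb P\Big(\Big\|\sum_{i\ne j}F_{ij}(\mathbf z_i,\mathbf z_j)\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}F_{ij}(\mathbf z_i,\mathbf z'_j)\Big\|\ge t\Big).$$
2. *If $\mathbf y_j\in\mathbb R^N$ are independent, $\|\mathbf y_j\|^2\le R$ and $\|\sum_j\mathbb E\mathbf y_j\mathbf y_j^\mathsf T\|\le v$, then $\mathbb P(\|\sum_j\mathbf y_j\mathbf y_j^\mathsf T\|\ge2v+tR)\le Ne^{-t}$.*
3. *If $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^n$ are independent, $\|\mathbf y_j\|\le\tau\sqrt n$ and $\mathbb E(\mathbf a^\mathsf T\mathbf y_j)^8\le\tau^8$ for all unit $\mathbf a$, then $\mathbb P(\|[\mathbf y_1,\dots,\mathbf y_n]\|>C\tau\sqrt n)\le C/n$.*

These are the decoupling inequality, the matrix Chernoff bound, and a special case of [20, Theorem 1.2].

## 3. MAIN RESULTS

Put
$$\varepsilon=\max(\delta,p^{-1/4}),\qquad\theta=\max(\delta,\delta^2/\varepsilon^2),\qquad B_k=\sqrt n\,\theta\,\varepsilon^{k+1}.$$
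Then $\delta\le\theta\le1$ and $\varepsilon\le n^{-\gamma/4}$, so $B_k\to0$ for $k$ large enough. At the critical strength,
$$B_k=\begin{cases}\min(n,p)^{-(k-1)/4},&n\le p^2,\\ (n/p^{k+1})^{1/4},&n\ge p^2.\end{cases}\tag{3}$$
Finally, let $\delta_0=\sqrt\delta$ and $\delta_s=\delta$ for $s\ge1$.

**Theorem 2** (Polynomial equivalent). *Let Assumptions 1–2 hold, fix $k\ge0$, and set*
$$\tilde{\mathbf K}=\mathbf K_N[f]+\mathbf K_I[Q_kf].$$

1. *If $f\in\mathcal V_s$, then for every $\eta>0$ there is $C$ such that, w.o.p.,*
$$\|\mathbf K[f]-\tilde{\mathbf K}\|\le CB_k+n^\eta\delta_s+n^\eta\sqrt{n/p^{s+1}}.\tag{4}$$
*Under Cramér's condition the last term can be deleted.*
2. *If the law of $z$ has a nonzero absolutely continuous component and $B_k\to0$, then, with no regularity assumption on $f$,*
$$\|\mathbf K[f]-\tilde{\mathbf K}\|\to0\quad\text{almost surely.}\tag{5}$$

Constants do not contribute to $\mathbf K_I$, so only $\Lambda_1(f),\dots,\Lambda_k(f)$ interact with the mixture. At the critical strength and for $k\ge2$, (3) shows that $B_k\to0$ exactly when $n=o(p^{k+1})$. The quadratic case can be simplified further.

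**Theorem 3** (Low-rank form). *Let Assumptions 1–2 hold with $\delta=n^{-1/4}$. With $\mathbf M=[\boldsymbol\mu_1,\dots,\boldsymbol\mu_n]$, set*
$$\tilde{\mathbf K}_I=\frac{a_1}{\sqrt{np}}\big(\mathbf M^\mathsf T\mathbf M+\mathbf M^\mathsf T\mathbf Z+\mathbf Z^\mathsf T\mathbf M\big)+\frac{a_2}{p\sqrt{2n}}\big\{\operatorname{tr}(\mathbf E_i+\mathbf E_j+\mathbf E_i\mathbf E_j)\big\}_{i,j=1}^n.\tag{6}$$
*Then for every $\eta>0$, w.o.p.,*
$$\|\mathbf K_I[Q_2f]-\tilde{\mathbf K}_I\|\le C(n/p^2)^{1/4}+n^{\eta-1/4}.$$

The rank of $\tilde{\mathbf K}_I$ is at most twice the number of classes. After rescaling, (6) is formula (7) of [9], whose covariance term needs the factor $1/\sqrt2$ included here. For $n\asymp p$, the two theorems give that formula with error $p^{-1/4+\eta}$ when $s\ge1$, for every law of $z$. When $s=0$, the error is $p^{-1/8+\eta}$ under Cramér's condition.

The rest of this section proves both theorems. Throughout, $\mathbf z'$ is a copy of $\mathbf z_1$ independent of $\mathbf Z$, and $\mathbb E',\mathbb P'$ integrate over $\mathbf z'$ only.

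### 3.1. From conditional correlations to norms

Consider kernels with $h_{ij}(\mathbf z,\mathbf z')=h_{ji}(\mathbf z',\mathbf z)$ and $h_{ii}=0$. Abbreviate $h_{ij}=h_{ij}(\mathbf z_i,\mathbf z')$ and assume $h_{ij}=O_*(1)$. Define
$$\mathbf H=\frac1{\sqrt n}\{h_{ij}(\mathbf z_i,\mathbf z_j)\},\qquad \mathbf G_j=\{\mathbb E'h_{ij}h_{i'j}\}_{i,i'},\qquad\Gamma^j_I=\mathbb E'\prod_{i\in I}h_{ij},$$
where $I$ is a tuple of distinct indices different from $j$.

**Lemma 1.**

1. *Suppose $\mathbb E'h_{ij}^2\le\sigma^2$ w.o.p., with $\sigma\ge n^{-1/2}$. Suppose also that either $\|\mathbf G_j\|\le b^2$ w.o.p., or $\Gamma_I^j=O_*(b^2/n)$ for $|I|=2$. Then $\|\mathbf H\|\le Cb+n^\eta\sigma$ w.o.p. for every $\eta>0$.*
2. *Suppose $\mathbb E'h_{ij}^8\le\tau^8$ w.o.p. for every fixed $\tau>0$, and $\Gamma^j_I=O_*(b^8/n^4)$ for $|I|=8$, with $b\to0$. Then $\|\mathbf H\|\to0$ almost surely.*

*Proof.* If variables $\Gamma_I=O_*(a)$, indexed by $d$-tuples, depend only on $(\mathbf z_i)_{i\in I}$, then
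$$\sum_I\Gamma_I^2\le Cn^da^2\quad\text{w.o.p.}\tag{7}$$
Indeed, by Hoeffding's averaging over permutations, the mean of the $\Gamma_I^2/a^2$ is an average of means of $\lfloor(n-1)/d\rfloor$ independent terms. It therefore differs from its bounded expectation by $O_*(n^{-1/2})$.

By Theorem 1(1), it suffices to bound $\mathbf H'=[\mathbf y_1,\dots,\mathbf y_n]/\sqrt n$, where $\mathbf y_j=(h_{ij}(\mathbf z_i,\mathbf z_j'))_i$. Given $\mathbf z_j'$, the entries of $\mathbf y_j$ are independent. By symmetry of the kernels, their conditional second moments are at most $\sigma^2$ w.o.p. Truncating their squares at $n^\eta$ and using Theorem 1(2) in dimension one gives
$$\|\mathbf y_j\|^2\le2n\sigma^2+n^{2\eta}\quad\text{w.o.p.}\tag{8}$$
Replace by zero each column violating (8). Given $\mathbf Z$, the columns are independent.

For part 1, Theorem 1(2) gives $\|\mathbf H'\|^2\le2\max_j\|\mathbf G_j\|+3n^{3\eta}\sigma^2$ w.o.p. Under the hypothesis on $\Gamma$, (7) gives $\|\mathbf G_j\|\le\sigma^2+Cb^2$ w.o.p. Since $\eta$ is arbitrary, the claim follows.

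For part 2, take $\sigma=\tau$ and $\eta<1/2$, so that the columns have norm at most $2\tau\sqrt n$. For real numbers $t_i$, write $S_r=\sum_it_i^r$. Newton's identities and $|S_r|\le S_2^{r/2}$ for $r\ge2$ give the classical estimate
$$\Big|S_1^8-\sum_{|I|=8}\prod_{i\in I}t_i\Big|\le C\sum_{l=0}^6|S_1|^lS_2^{(8-l)/2}\le\tfrac12S_1^8+CS_2^4.$$
Apply it to $t_i=w_ih_{ij}$ for a unit vector $\mathbf w$. By the Cauchy–Schwarz and Jensen inequalities and (7), w.o.p.,
$$\sup_{\|\mathbf w\|=1}\mathbb E'\Big(\sum_iw_ih_{ij}\Big)^8\le2\Big(\sum_I(\Gamma^j_I)^2\Big)^{1/2}+C\tau^8\le C'\tau^8.$$
On this event, Theorem 1(3) gives $\mathbb P(\|\mathbf H'\|>C\tau\mid\mathbf Z)\le C/n$.

To make this summable we use Hoffmann-Jørgensen's argument. Stop at the first column where the norm of the initial submatrix exceeds $C\tau$. If $\|\mathbf H'\|>(2C+2)\tau$, the remaining columns also form a matrix of norm larger than $C\tau$. By independence, this has conditional probability at most $(C/n)^2$. Theorem 1(1) and the Borel–Cantelli lemma conclude. □

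### 3.2. Conditional cumulants

Fix $j$. For $i\ne j$, let $\tilde{\boldsymbol\mu}_i=\mathbf C_j^{1/2}\boldsymbol\mu_i$, $\mathbf D_i=\mathbf C_j^{1/2}\mathbf C_i^{1/2}-\mathbf I_p$, and
$$m_i=\frac{\boldsymbol\mu_j^\mathsf T\mathbf x_i}{\sqrt p},\qquad\mathbf u_i=\frac{\mathbf z_i}{\sqrt p},\qquad\mathbf v_i=\frac{\tilde{\boldsymbol\mu}_i+\mathbf D_i\mathbf z_i}{\sqrt p}.$$
Expanding the square roots gives $\|\mathbf D_i\|\le C\delta$ and $|\operatorname{tr}\mathbf D_i|\le C\delta^2p$. By (2),
$$m_i=O_*(\delta\varepsilon),\quad\|\mathbf v_i\|=O_*(\delta),\quad\|\mathbf u_i\|_4=O_*(p^{-1/4}),\quad\|\mathbf v_i\|_4=O_*(\delta p^{-1/4}).\tag{9}$$

Fix $d$ distinct indices different from $j$, relabelled $1,\dots,d$. For $\omega\in\{0,1\}^d$, let $\mathbf V^\omega$ have coordinates
$$V_a^{\omega_a}=\omega_am_a+(\mathbf u_a+\omega_a\mathbf v_a)^\mathsf T\mathbf z'.$$
Thus $V_a^1$ and $V_a^0$ are the arguments of $f$ in $\mathbf K$ and $\mathbf K_N$, with $\mathbf z'$ in place of $\mathbf z_j$. Both are $O_*(1)$, and their difference is $O_*(\delta)$.

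For a multi-index $\alpha\ne0$, let $c_\alpha(\omega)$ be the joint cumulant of order $\alpha$ of $\mathbf V^\omega$ under $\mathbb P'$, divided by $\alpha!$. We subtract $1/2$ from it if $\alpha=2\mathbf e_a$, and $\kappa_3^2/(6\sqrt p)$ if $\alpha=3\mathbf e_a$. Define $b_\beta(\omega)$ by the formal identity
$$\exp\Big(\sum_\alpha c_\alpha\mathbf t^\alpha\Big)=\sum_\beta b_\beta\mathbf t^\beta.$$

Every function on $\{0,1\}^d$ has a unique expansion $F(\omega)=\sum_SF_S\prod_{a\in S}\omega_a$. Set $|F|_\theta=\sum_S\theta^{-|S|}|F_S|$. This norm is submultiplicative because $\theta\le1$.

**Lemma 2.** *We have $|c_\alpha|_\theta=O_*(\varepsilon^{|\alpha|})$ and $|b_\beta|_\theta=O_*(\varepsilon^{|\beta|})$.*

*Proof.* The second bound follows from the first by submultiplicativity. For $|\alpha|=1$, use (9). For $r=|\alpha|\ge2$, the cumulant is $\kappa_r\sum_l\prod_a(u_{al}+\omega_av_{al})^{\alpha_a}$. Expand the product. For a term with $\nu$ factors $v$, the bound $O_*(\delta^\nu\varepsilon^r)$ suffices, since $\delta\le\theta\le1$. For a term with $\nu\ge1$ involving only one index $a$, the bound $O_*(\delta\varepsilon^r+\delta^2\varepsilon^{r-2})$ also suffices.

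*Order $r\ge4$.* Hölder's inequality, $\|\cdot\|_r\le\|\cdot\|_4$ and (9) give $O_*(\delta^\nu p^{-r/4})$.

*Order two.* For $a\ne a'$, (2) gives
$$\mathbf u_a^\mathsf T\mathbf u_{a'}=O_*(p^{-1/2}),\quad\mathbf u_a^\mathsf T\mathbf v_{a'}=O_*(\delta p^{-1/2}),\quad\mathbf v_a^\mathsf T\mathbf v_{a'}=O_*(\delta^2p^{-1/2}).\tag{10}$$
For a single index, $\|\mathbf u_a\|^2-1=O_*(p^{-1/2})$, $\mathbf u_a^\mathsf T\mathbf v_a=O_*(\delta^2+\delta p^{-1/2})$ and $\|\mathbf v_a\|^2=O_*(\delta^2)$.

*Order three.* Suppose some index $a$ occurs exactly once. The entrywise product $\mathbf w$ of the other two factors is independent of $\mathbf z_a$, and $\|\mathbf w\|$ is at most the product of their $\ell^4$ norms. Given $\mathbf w$, we have $\mathbf w^\mathsf T\mathbf u_a=O_*(\|\mathbf w\|p^{-1/2})$ and $\mathbf w^\mathsf T\mathbf v_a=O_*(\|\mathbf w\|\delta p^{-1/4})$. The term is therefore $O_*(\delta^\nu p^{-3/4})$.

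Otherwise all three indices agree, and we omit them. We have $\sum_lu_l^3-\kappa_3p^{-1/2}=O_*(p^{-1})$. Terms with $\nu\ge2$ are bounded by $\|\mathbf v\|\|\mathbf v\|_4(\|\mathbf u\|_4+\|\mathbf v\|_4)=O_*(\delta^2p^{-1/2})$. Finally, writing $z_l^2=1+(z_l^2-1)$ and using (2),
$$\sum_{l,l'}D_{ll'}z_l^2z_{l'}=\kappa_3\operatorname{tr}\mathbf D+O_*(\|\mathbf D\|_F+\|\mathbf D^\mathsf T\mathbf 1\|)=O_*(\delta^2p+\delta\sqrt p).$$
Since $|\sum_lz_l^2\tilde\mu_l|\le\|\mathbf z\|_4^2\|\tilde{\boldsymbol\mu}\|$, we get $\sum_lu_l^2v_l=O_*(\delta p^{-3/4}+\delta^2p^{-1/2})$. □

### 3.3. A conditional Edgeworth expansion

Let $\Phi$ be the characteristic function of $\mathbf V^\omega$ under $\mathbb P'$. Then
$$\Phi(\mathbf t)=e^{\mathrm i\sum_at_a\omega_am_a}\prod_{l=1}^p\varphi(w_l),\qquad\mathbf w=\sum_at_a(\mathbf u_a+\omega_a\mathbf v_a).$$

**Lemma 3.** *The following hold w.o.p.*

1. *$|\Phi(\mathbf t)|\le e^{-c\min(\|\mathbf t\|^2,p)}$ for $\|\mathbf t\|\le c\sqrt p$, and for all $\mathbf t$ under Cramér's condition.*
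2. *If the law of $z$ has a nonzero absolutely continuous component, one can remove mass at most $e^{-cp}$ from the conditional law of $\mathbf V^\omega$ so that the Fourier transform $\Phi^\circ$ of the rest satisfies $\int_{\|\mathbf t\|>T}|\Phi^\circ|\le Cp^{d/2}e^{-cT^2}$ for $0\le T\le\sqrt p$.*

*Proof.* Form $\lfloor p/d\rfloor$ disjoint blocks of $d$ coordinates. Call a block good if the corresponding $d\times d$ matrix $\{\sqrt p(u_{al}+\omega_av_{al})\}$ has its singular values in $[c_0,1/c_0]$. The unperturbed blocks $\{z_{al}\}$ are i.i.d. and invertible with positive probability. The perturbation has total squared Frobenius norm $O_*(\delta^2p)$. So for small $c_0$ there are at least $cp$ good blocks w.o.p.

On a good block, $\max_l|w_l|\asymp\|\mathbf t\|/\sqrt p$. Moreover, $|\varphi(w)|\le e^{-c\min(w^2,1)}$ near zero, and everywhere under Cramér's condition. This proves part 1.

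For part 2, write the law of $z$ as a mixture in which one component has a bounded density, hence a characteristic function $\varphi_1\in L^2$. Split the good blocks into two halves. In the first half, choose the component of each coordinate of $\mathbf z'$ by an independent coin. Remove the event that fewer than two of these blocks are drawn entirely from the bounded density. It has probability at most $e^{-cp}$.

For each remaining outcome of the coins, two blocks contribute factors $\prod_l\varphi_1(w_l)$. Each has squared $L^2(d\mathbf t)$ norm at most $Cp^{d/2}$, so their product has $L^1$ norm at most $Cp^{d/2}$. The second half contributes a factor at most $e^{-c\min(\|\mathbf t\|^2,p)}$. □

Fix a small $\eta>0$ and define a smoothing scale
$$\ell=1/n\ \text{ under Cramér's condition},\qquad\ell=n^\eta/\sqrt p\ \text{ otherwise}.$$
For $d=1$, Esseen's inequality $\mathbb P'(|V^\omega-x|\le y)\le Cy\int_{|t|\le1/y}|\Phi|$ and Lemma 3 show that, w.o.p.,
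$$\sup_x\mathbb P'(|V^\omega-x|\le y)\le Cy\qquad\text{for all }y\ge\ell.\tag{11}$$

**Lemma 4.** *Let $g=g_n$ satisfy $|g(x)|\le C(1+|x|)^m$. Suppose either that $|g^{(L)}(x)|\le C_L\ell^{-L}(1+|x|)^m$ for every $L$, or that the law of $z$ has a nonzero absolutely continuous component. For every $D$ and all sufficiently large $N$,*
$$\mathbb E'\prod_{a=1}^dg(V_a^{\omega_a})=\sum_{|\beta|\le N}b_\beta(\omega)\prod_{a=1}^d\Lambda_{\beta_a}(g)+O_*(n^{-D}).\tag{12}$$
*If moreover $\Lambda_0(g)=\dots=\Lambda_k(g)=0$, then*
$$\mathbb E'\prod_{a=1}^d\big(g(V_a^1)-g(V_a^0)\big)=O_*\big((B_k/\sqrt n)^d\big).\tag{13}$$

*Proof.* The left side of (12) and the sum on its right are $O_*(1)$, so we may work on an event that holds w.o.p. Assume the conclusions of Lemma 3, that $|c_\alpha|\le\varepsilon^{2|\alpha|/3}$ for $|\alpha|\le N$, and that $\|\mathbf u_a+\omega_a\mathbf v_a\|_4\le\varepsilon^{2/3}$.

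Put $T=\varepsilon^{-1/3}$, so $n^{\gamma/12}\le T\le p^{1/12}$. For $\|\mathbf t\|\le T$ we have $\|\mathbf w\|_4\le C/T$. For $N\ge3$, Taylor expansion of $\log\varphi$ gives
$$\Phi(\mathbf t)=\prod_a\hat\rho_p(t_a)\,\exp\Big(\sum_{1\le|\alpha|\le N}c_\alpha(\mathrm i\mathbf t)^\alpha+O(T^{-N-1})\Big).$$
The entire function $\zeta\mapsto\exp(\sum_{1\le|\alpha|\le N}c_\alpha(\mathrm i\zeta\mathbf t)^\alpha)$ is bounded by a constant on $|\zeta|\le T$. By Cauchy's estimate,
$$|\Phi(\mathbf t)-\hat\pi(\mathbf t)|\le CT^{-N-1}\quad(\|\mathbf t\|\le T),\qquad\pi(\mathbf x)=\sum_{|\beta|\le N}b_\beta\prod_a(-1)^{\beta_a}\rho_p^{(\beta_a)}(x_a).\tag{14}$$

Let $\chi$ be a smooth compactly supported function equal to one on $[-1,1]$, and put $G(\mathbf x)=\prod_ag(x_a)\chi(x_a/n)$. Inserting the cutoff changes both sides of (12) by $O_*(n^{-D})$. Also $\|G\|_{L^1}+\|G\|_{L^\infty}\le n^C$, with exponent independent of $N$. It remains to bound $\mathbb E'G(\mathbf V^\omega)-\int G\pi$, for which we use Parseval's identity.

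The range $\|\mathbf t\|\le T$ contributes $O(n^{-D})$ for large $N$, by (14). The integral of $|\hat\pi|$ over $\|\mathbf t\|>T$ is smaller than any power of $n$. In the absolutely continuous case, replace $\Phi$ by $\Phi^\circ$ throughout, at cost $n^Ce^{-cp}$, and apply Lemma 3(2).

In the smooth case, $|\hat G(\mathbf t)|\le C_Ln^C(\ell\|\mathbf t\|)^{-L}$ for every $L$. This handles $\|\mathbf t\|>n^2$ under Cramér's condition, and $\|\mathbf t\|>c\sqrt p$ otherwise. On the intermediate range, $|\Phi|\le e^{-cT^2}$ by Lemma 3(1). This proves (12).

For (13), take the alternating sum of (12) over $\omega$. This extracts from $b_\beta$ the coefficient of $\omega_1\cdots\omega_d$, which is $O_*(\theta^d\varepsilon^{|\beta|})$ by Lemma 2. Only terms with $\beta_a\ge k+1$ for every $a$ survive. □

### 3.4. Proof of Theorem 2

By linearity, $\mathbf K[f]-\tilde{\mathbf K}=\mathbf K_I[f-Q_kf]$.

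*Part 1.* In exponents $C\eta$ below, $C$ does not depend on $\eta$. Choose a smooth $\psi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s$. Put $f_\ell(x)=\int f(x+\ell y)\psi(y)\,dy$. Taylor's formula gives
$$|f_\ell(x)-f(x)|\le C\ell^s\lambda([x-\ell,x+\ell]).\tag{15}$$
For $\ell\le y\le1$, let $F_y(x)=1_{|x|\le n^\eta}\lambda([x-y,x+y])$. By Fubini's theorem and (11),
$$F_y\le n^{C\eta},\qquad\mathbb E'F_y(V_i^\omega)\le n^{C\eta}y\quad\text{w.o.p.}\tag{16}$$

We first replace $f$ by $f_\ell$. All off-diagonal arguments of the kernel are at most $n^\eta$ in absolute value w.o.p. Given $\mathbf z_i$, the entries in row $i$ of $\mathbf K[f-f_\ell]$ are independent. By (15), (16) and Theorem 1(2) in dimension one, the sum of their absolute values is w.o.p. at most
$$n^{C\eta}\big(\sqrt n\,\ell^{s+1}+n^{-1/2}\big).\tag{17}$$
The matrix is symmetric, so (17) bounds its norm. The same holds for $\mathbf K_N[f-f_\ell]$. By (15) and Fubini's theorem, $\Lambda_l(f-f_\ell)=O(\ell^{s+1})$. Hence $\|\mathbf K_I[Q_k(f-f_\ell)]\|_F=O_*(\sqrt n\,\ell^{s+1})$, and the whole replacement costs at most (17).

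Now let $g=f_\ell-Q_kf_\ell$ and $h_{ij}=g(V_i^1)-g(V_i^0)$. The smooth case of Lemma 4 gives $\Gamma_I^j=O_*(B_k^2/n)$ for $|I|=2$.

If $s\ge1$, then $g'$ has polynomial growth uniformly in $n$, so $h_{ij}=O_*(\delta)$. If $s=0$, take $y=\ell+n^\eta\delta$. On the event $\{|V_i^0|\le n^\eta,\ |V_i^1-V_i^0|\le n^\eta\delta\}$, which holds w.o.p.,
$$|h_{ij}|\le CF_y(V_i^0)+n^{C\eta}\delta.$$
Thus $\mathbb E'h_{ij}^2\le n^{C\eta}(\delta+\ell)$ w.o.p., by (16). Since $\sqrt\ell\le\sqrt n\,\ell+n^{-1/2}$ and $n^{-1/2}\le\delta_s$, Lemma 1(1) gives in both cases, w.o.p.,
$$\|\mathbf K_I[f-Q_kf]\|\le CB_k+n^{C\eta}\big(\delta_s+\sqrt n\,\ell^{s+1}\big).$$
Substituting the value of $\ell$ and decreasing $\eta$ proves part 1.

*Part 2.* Take $g=f-Q_kf$ and define $h_{ij}$ as above. By (13), $\Gamma^j_I=O_*(B_k^8/n^4)$ for $|I|=8$. Given $\tau>0$, choose a smooth compactly supported $f_0$ with $\mathbb E|f-f_0|^8(\xi)\le(\tau/4)^8$, where $\xi\sim\mathcal N(0,1)$. By (12) with $d=1$, Lemma 2 and (1),
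$$\mathbb E'|f-f_0|^8(V_i^\omega)=\mathbb E|f-f_0|^8(\xi)+O_*(\varepsilon).$$
The function $f_0-Q_kf$ contributes $O_*(\delta)$ to $h_{ij}$. So $\mathbb E'h_{ij}^8\le\tau^8$ w.o.p., and Lemma 1(2) applies. □

### 3.5. Proof of Theorem 3

Put $b=(n/p^2)^{1/4}=\delta\sqrt{n/p}$ and $t_{ij}=\operatorname{tr}(\mathbf C_i\mathbf C_j-\mathbf I_p)/p$. Write $\tilde{\mathbf K}_I=a_1\mathbf L_1+(a_2/\sqrt2)\mathbf L_2$, where
$$\mathbf L_1=\frac{\mathbf M^\mathsf T\mathbf M+\mathbf M^\mathsf T\mathbf Z+\mathbf Z^\mathsf T\mathbf M}{\sqrt{np}},\qquad\mathbf L_2=\frac{\{t_{ij}\}}{\sqrt n}.$$
Up to an additive constant, $Q_2f=\Lambda_1(f)x+\Lambda_2(f)x^2/2$.

The entries of $\mathbf L_1,\mathbf L_2$ are $O_*(\delta\varepsilon/\sqrt n)$. Their diagonals are therefore negligible, and the change of coefficients (1) costs $O_*(b\varepsilon)$. It remains to compare $\mathbf K_I[x]$ with $\mathbf L_1$, and $\mathbf K_I[x^2]$ with $\mathbf L_2$, off the diagonal. Both residual kernels are symmetric and $O_*(\delta)$. By Lemma 1(1), it suffices to show for each that, for every $\eta>0$,
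$$\|\mathbf G_j\|\le Cb^2+n^\eta\delta^2\quad\text{w.o.p.}\tag{18}$$

*Linear term.* Let $\mathbf A_i=\mathbf C_i^{1/2}-\mathbf I_p$ and $\mathbf r_i=\mathbf A_i\mathbf z_i$. Let $\mathbf R,\mathbf X$ have columns $\mathbf r_i,\mathbf x_i$. The residual is
$$h_{ij}=\big(\mathbf r_i^\mathsf T\mathbf z'+\mathbf x_i^\mathsf T\mathbf A_j\mathbf z'+\mathbf r_i^\mathsf T\boldsymbol\mu_j\big)/\sqrt p,$$
so $p\|\mathbf G_j\|\le C(\|\mathbf R\|^2+\delta^2\|\mathbf X\|^2+\|\mathbf R^\mathsf T\boldsymbol\mu_j\|^2)$. Truncating at $\|\mathbf z_i\|^2\le2p$, Theorem 1(2) gives $\|\mathbf R\|^2+\delta^2\|\mathbf Z\|^2\le C\delta^2(n+n^\eta p)$ w.o.p. Also $\delta^2\|\mathbf M\|^2+\|\mathbf R^\mathsf T\boldsymbol\mu_j\|^2=O_*(n\delta^4\sqrt p)=O_*(\sqrt p)$. Since $n^\eta p^{-1/2}=n^\eta b\delta\le b^2+n^{2\eta}\delta^2$, (18) follows.

*Quadratic term.* Let $\mathbf P_i=\mathbf u_i\mathbf v_i^\mathsf T+\mathbf v_i\mathbf u_i^\mathsf T+\mathbf v_i\mathbf v_i^\mathsf T$. The residual is
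$$h_{ij}=(m_i^2+\operatorname{tr}\mathbf P_i-t_{ij})+2m_i(\mathbf u_i+\mathbf v_i)^\mathsf T\mathbf z'+(\mathbf z'^\mathsf T\mathbf P_i\mathbf z'-\operatorname{tr}\mathbf P_i).$$
It suffices to bound the correlation matrix of each of the three summands. Each has diagonal entries $O_*(\delta^2)$.

With $\mathbf A=\mathbf C_i^{1/2}\mathbf C_j\mathbf C_i^{1/2}-\mathbf I_p$,
$$p(\operatorname{tr}\mathbf P_i-t_{ij})=\|\tilde{\boldsymbol\mu}_i\|^2+2\tilde{\boldsymbol\mu}_i^\mathsf T(\mathbf I_p+\mathbf D_i)\mathbf z_i+\mathbf z_i^\mathsf T\mathbf A\mathbf z_i-\operatorname{tr}\mathbf A=O_*(\delta\sqrt p).$$
So the first summand is $O_*(\delta^4+\delta p^{-1/2})$. By (9) and (10), the off-diagonal correlations of the second are $O_*(\delta^2\varepsilon^2p^{-1/2})$, and those of the third are
$$2\operatorname{tr}(\mathbf P_i\mathbf P_{i'})+\kappa_4\sum_l[\mathbf P_i]_{ll}[\mathbf P_{i'}]_{ll}=O_*(\delta^2/p).$$
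All off-diagonal entries are thus $O_*(\delta^2/p+\delta^6)$. By (7), the off-diagonal parts have Frobenius norm at most $C(b^2+\delta^2)$ w.o.p. This proves (18). □

## 4. OPTIMALITY

In this section $\delta=n^{-1/4}$. The *test model* has Gaussian $z$ and
$$\boldsymbol\mu_i=\boldsymbol\mu,\qquad\|\boldsymbol\mu\|=\delta p^{1/4},\qquad\mathbf E_i=\delta\mathbf S.$$
Here $\mathbf S$ is diagonal with trace zero, and its diagonal entries are $\pm1$ except for at most one zero. Run on a principal submatrix, the proofs below also apply to any mixture in which this class holds a fixed fraction of the samples.

**Theorem 4** (Lower bounds). *Let Assumptions 1–2 hold, fix $k\ge0$, and put $\Delta=\|\mathbf K[f]-\tilde{\mathbf K}\|$. Each bound below holds with probability tending to one. Parts 1–3 concern the test model.*

1. *If $a_{k+1}\ne0$, $n\ge p^2$ and $B_k\ge n^{-1/4}$, then $\Delta\ge c(n/p^{k+1})^{1/4}$.*
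2. *If $f$ has a jump, then $\Delta\ge cn^{-1/8}$. If $f\in\mathcal V_s$, $s\ge1$, is not a polynomial of degree at most $k$, then $\Delta\ge cn^{-1/4}$.*
3. *If $n/p\to\infty$, then $\|\mathbf K_I[x]-\mathbf L\|\ge c(n/p^2)^{1/4}$ for every $\mathbf L$ of rank at most $p-4$.*
4. *If $z=\pm1$, $p\le n$ is even, $\boldsymbol\mu_i=\mathbf e_1/n$, $\mathbf E_i=\mathbf 0$ and $f=\operatorname{sign}$ with $f(0)=0$, then $\Delta\ge c\sqrt{n/p}$.*

*Proof.* In the test model, $g=f-Q_kf$ does not depend on $p$. Write $h(\mathbf z_1,\mathbf z')=g(V_1^1)-g(V_1^0)$.

*Part 1.* Here $\theta=\delta\le p^{-1/2}$ and $\varepsilon=p^{-1/4}$. Put $y=(\|\mathbf u_1\|^2-1)/2$ and $y'=\mathbf u_1^\mathsf T\mathbf v_1+\|\mathbf v_1\|^2/2$. For $d=1$,
$$\sum_lb_l(\omega)t^l=\exp\big(\omega m_1t+(y+\omega y')t^2\big),$$
where $m_1=O_*(\delta\varepsilon)$, $y=O_*(\varepsilon^2)$ and $y'=O_*(\delta\varepsilon^2)$. Let $r=\lfloor k/2\rfloor$. Set $W=m_1$ for even $k$ and $W=y'$ for odd $k$. By (12) and Lemma 2,
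$$\bar h(\mathbf z_1):=\mathbb E'h=\sqrt{(k+1)!}\,a_{k+1}\frac{y^r}{r!}W+O_*(\delta\varepsilon^{k+2}).$$
Now $y/\varepsilon^2\to\mathcal N(0,1/2)$ in law, and
$$\frac{m_1}{\delta\varepsilon}=\frac{\boldsymbol\mu^\mathsf T\mathbf x_1}{\|\boldsymbol\mu\|},\qquad\frac{y'}{\delta\varepsilon^2}=\frac{\mathbf z_1^\mathsf T\mathbf S\mathbf z_1}{\sqrt p}+\frac{\delta\sqrt p}2+o_{\mathbb P}(1).$$
Up to deterministic shifts, all three variables have nondegenerate Gaussian limits. For small $c$, all three therefore exceed $c$ in absolute value with probability at least $1/2$. Hence $\mathbb E|\bar h|\ge cB_k/\sqrt n$.

Let $s_i=\operatorname{sign}\bar h(\mathbf z_i)$ and $U=n^{-3/2}\sum_{i\ne j}s_ih(\mathbf z_i,\mathbf z_j)$. Then $\Delta\ge U$ and $\mathbb EU\ge cB_k$. The conditional means of a summand given its first and its second argument have second moments $\mathbb E\bar h^2$ and $\mathbb E[s_1s_2\Gamma^3_{(1,2)}]$. Both are $O(B_k^2/n)$ by (13). Counting pairs of summands that share one or two indices gives $\operatorname{Var}U=O((1+B_k^2)/n)$. Chebyshev's inequality concludes.

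*Part 2.* Given $\mathbf z_1$, the pair $(V_1^0,(V_1^1-V_1^0)/\delta)$ is Gaussian. Its mean is $o(1)$ and its covariance is $\mathbf I_2+o(1)$ w.o.p. Suppose $f$ has distinct one-sided limits at $x_0$. The event
$$x_0-\delta<V_1^0<x_0,\qquad\delta<V_1^1-V_1^0<2\delta$$
has conditional probability at least $c\delta$ and forces $|h|\ge c$. The entries of the first row are conditionally independent and $n\delta\to\infty$. So that row has norm at least $c\sqrt\delta$ with probability tending to one.

In the second case, $g'$ has locally bounded variation and is not almost everywhere zero. It therefore has constant sign and is bounded away from zero on some interval. Then $|h|\ge c\delta$ with conditional probability at least $c$, and the same argument applies.

*Part 3.* The matrix $\mathbf K_I[x]$ equals $\delta\mathbf Z^\mathsf T\mathbf S\mathbf Z/\sqrt{np}$, plus a matrix of rank at most two, plus a diagonal matrix with entries $O_*(\delta/\sqrt n)$. With probability tending to one, $\mathbf Z\mathbf Z^\mathsf T\succeq(n/2)\mathbf I_p$. Then $\mathbf Z^\mathsf T\mathbf S\mathbf Z$ has at least $p-1$ singular values of size at least $n/2$, which gives the claim.

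*Part 4.* Restrict to the samples with $z_{i1}=1$, of which there are at least $n/3$ w.o.p. There $\mathbf z_i^\mathsf T\mathbf z_j$ is an even integer and $0<\mathbf x_i^\mathsf T\mathbf x_j-\mathbf z_i^\mathsf T\mathbf z_j<1$. So the entries of $\sqrt n\,\mathbf K_I[f]$ are the indicators of $\mathbf z_i^\mathsf T\mathbf z_j=0$. Given the first coordinates, these events, for $i<j$, are pairwise independent with probability $\asymp p^{-1/2}$. By Chebyshev's inequality, this submatrix of $\mathbf K_I[f]$ has average row sum at least $c\sqrt{n/p}$ with probability tending to one. On the other hand, $\mathbf K_I[Q_kf]$ and $\tilde{\mathbf K}_I$ have Frobenius norm $O_*((np)^{-1/2})$. □

**Corollary 1** (Exact thresholds and rate). *Consider Gaussian data at the critical strength and kernels satisfying Assumption 2.*

1. *Let $k\ge2$ and $p^k\le n=o(p^{k+1})$. Then $\|\mathbf K_I[f_1]-\mathbf K_I[f_2]\|\to0$ almost surely for every mixture satisfying Assumption 1 if and only if $a_l(f_1)=a_l(f_2)$ for $1\le l\le k$.*
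2. *We have $\|\mathbf K_I[f]-\tilde{\mathbf K}_I\|\to0$ almost surely for every $f$ and every such mixture if and only if $n=o(p^2)$.*
3. *If $k\ge2$, $a_{k+1}\ne0$ and $f\in\mathcal V_0$ has a jump, the worst-case order of $\Delta$ is $n^{-1/8}+(n/p^{k+1})^{1/4}$, up to a factor $n^{o(1)}$ on the first term.*

*Proof.* Sufficiency in parts 1 and 2 follows from (3), (5) and Theorem 3. For necessity in part 1, let $l\le k$ be the first positive index at which the coefficients differ. Apply Theorem 4(1) to $f_1-f_2$ with $l-1$ in place of $k$, noting that $B_{l-1}\ge1$. For necessity in part 2, apply Theorem 4(3) along a subsequence with $n\ge cp^2$.

For part 3, the upper bound is Theorem 2(1), since $B_k\le n^{-1/8}$ when $n\le p^2$. The lower bound is Theorem 4(1–2), since $(n/p^{k+1})^{1/4}\ge n^{-1/8}$ forces $n\ge p^2$. □

**Remark 1.** Square integrability, as assumed in [9], is not enough even for $n=p$. Theorem 4(4) gives one example. For another, take $f(x)=\operatorname{sign}(x)|x|^{-1/3}$ in the test model.

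By rotation invariance, the events $|\mathbf z_i^\mathsf T\mathbf z_j|\le n^{-9/5}\|\mathbf z_i\|\|\mathbf z_j\|/\sqrt p$, $i<j$, are pairwise independent with probability $\asymp n^{-9/5}$. So with probability tending to one, some pair has $|V^0|\le2n^{-9/5}$. By the conditional Gaussian law in the proof of Theorem 4(2), the expected number of such pairs that also have $|V^1|\le1/n$ is $O(n^{-4/5}/\delta)=o(1)$. Hence some entry of $\mathbf K_I[f]-\tilde{\mathbf K}_I$ has absolute value at least $cn^{1/10}$, with probability tending to one.

## 5. CONCLUDING REMARKS

The low rank of the informative part and its dependence on two parameters have different ranges of validity. At the critical strength, the first ends at $n\asymp p^2$ and the second at $n\asymp p^3$. From there on, each further power of $p$ brings in one more coefficient of the kernel.

Our lower bounds concern the critical strength, and they show that the last term of (4) is attained only for $s=0$. We leave open the optimal degree for stronger signals, the removal of the factor $n^\eta$, and the effect of the additional coefficients on clustering error.
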